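# Asymptotic Bounds on Termination Time in VASS with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known complete methods for bounding the termination time of vector addition systems with states (VASS) assume a fixed number of counters. They therefore cover parameterized systems only when the processes have no positions. We study VASS with arrays of counters indexed by a $D$-dimensional grid of radius $n$, where every transition is a local update that may be applied at any site. We prove that the maximal length of a computation from a configuration with entries at most $n$ is infinite for large $n$, or finite and $2^{\Omega(n)}$, or $\Theta(n^k)$ for an integer $k$. The case is decidable and $k$ is computable. For fixed $D$ and offsets written in unary, polynomiality is decidable in polynomial time. The same holds when the array entries are bounded by a sufficiently large constant, whereas for the constant $1$ polynomiality is undecidable. On the line, with entries at most $n$, the classification extends to rules that couple distant sites by order and congruence guards.

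## 1 Introduction

A VASS is a finite automaton whose transitions add fixed vectors to non-negative counters. Its *termination complexity* $\mathcal L(n)$ is the maximal length of a computation whose initial counter values are at most $n$. Brázdil, Chatterjee, Kučera, Novotný, Velan, and Zuleger [7] computed $\mathcal L$ up to a constant factor for strongly connected VASS with a positive quasi-ranking function. They asked whether such a precise and complete analysis is possible for other models.

One of their motivations was the running time of parameterized systems. A VASS records how many processes are in each local state, but not where they are. On a line or a grid, termination often depends on positions, so the number of counters must grow with the system. Such families can simulate Turing machines, and their verification is undecidable in general [3]. We show that the worst-case question of [7] nevertheless has a complete answer for them, provided that the same rules apply at every site.

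**Our contribution.** An *array VASS* has a finite control, scalar counters, and arrays indexed by $\mathbb Z^D$. A transition is fired at a freely chosen site of $\{-n,\dots,n\}^D$ and updates the cells near that site. There are no zero tests.

*Classification.* For initial entries bounded by $n$, every array VASS is of exactly one of three types:

- (A) $\mathcal L(n)=\infty$ for all large $n$.
- (B) $\mathcal L(n)\in\Theta(n^k)$ for an integer $k\ge1$.
- (C) $\mathcal L$ is finite and $\mathcal L(n)\in2^{\Omega(n)}$.

Thus rates such as $n^2\log n$, $n^{5/2}$, and $2^{\sqrt n}$ never occur.

*Algorithms.* The type and the degree are computable. For fixed $D$ and unary offsets, type (B) is recognized in polynomial time. If in addition the control is strongly connected, $k$ is computed in time polynomial in the input and $k$.

*Bounded density.* All of this remains true when the array entries are bounded by a constant above an explicit threshold. Some threshold is necessary (Proposition 10).

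*Non-local rules.* For $D=1$ and entries bounded by $n$, the classification and its computability extend to rules with order, distance, and congruence guards (Theorem 11).

The main tool is Lemma 9, which replaces linear programming duality. Given proposed orders of magnitude for the solutions of a translation-invariant linear system, it either realizes them up to constant factors or lowers one of them by a full power of $n$.

**Motivation and Illustration of our Results.** We write updates as polynomials, so $X-1$ moves a token one cell to the right. At bounded density:

1. Swapping adjacent letters $ba\to ab$ has updates $1-X$ and $X-1$ and takes $\Theta(n^2)$ steps. The updates $\pm(X-1)^j$ give $\Theta(n^{j+1})$, still with two arrays.
2. The sandpile rule $\sum_l(X_l+X_l^{-1})-2D$ takes $\Theta(n^{D+2})$ steps.
3. Let tokens on a line move right in one control state and left in another, and let every change of state topple a site of a separate sandpile. This takes $\Theta(n^5)$ steps.

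In all three cases, the VASS obtained by forgetting positions is non-terminating.

**Related Work.** *Results on VASS.* Leroux [14] proved the gap between polynomial and exponential complexity. Zuleger [17] computed the degree for strongly connected VASS, and Ajdarów and Kučera [2] for general VASS, where the problem is NP-hard. Faster growth and probabilistic models are treated in [13, 1]. All these works fix the number of counters. Without arrays, our theorem gives back the classification of [14, 17, 2], although the algorithm of [17] is then faster when $k$ is large. Our pumps adapt the iteration schemes of [14], and our search for them follows [12]. We propagate degrees between components as in [2].

*Systems with topology.* Sound but incomplete structural methods for safety appear in [6]. Running times are known for particular rules such as chip-firing [15]. We know of no earlier complete method for the running time of arbitrary local rules.

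*Borrowed tools.* To separate (A) from (C) we use a theorem of Dong [8], which builds on [9]. Our rounding step is the chairman assignment problem [16]. Our schedule is a rotor walk [11]. Unknowns like the $m_{t,c}$ of Section 4 are used in queueing theory [5].

## 2 Preliminaries

Fix $D\ge1$ and let $R$ be the ring of real Laurent polynomials in $X=(X_1,\dots,X_D)$. We view $g\in R$ as a finitely supported function on $\mathbb Z^D$. The order $\le$, the absolute value $|g|$, and the parts $g^+,g^-\ge0$ are taken coefficientwise. The sum of the coefficients is $g(1)$, and the sum of their absolute values is $\|g\|$.

Let $B_n=\{-n,\dots,n\}^D$. We say that $g$ *lives on* $B_n$ if its support lies in $B_n$. A *distribution* is a $p\ge0$ with $p(1)=1$, and $U_n$ is the uniform distribution on $B_n$.

### 2.1 Syntax and semantics of array VASS

An *array VASS* $\mathcal A=(Q,C,T)$ has finite sets of states, counters, and transitions. Each counter is an *array* or a *scalar*. A transition $t$ has a source $t^-$, a target $t^+$, and updates $u_{t,c}\in R$ with integer coefficients, constant when $c$ is a scalar. As in [7], every state has an outgoing transition. We fix $\rho\ge1$ such that all updates live on $B_\rho$. Coefficients are encoded in binary and offsets in unary.

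Put $\pi_cg=g$ if $c$ is an array and $\pi_cg=g(1)$ if $c$ is a scalar. A *configuration* consists of a state and polynomials $v_c\ge0$ with integer coefficients, constant for scalars. The *mass* of $c$ is $\|v_c\|$. Firing $t$ at a site $z$ changes the state from $t^-$ to $t^+$ and adds $\pi_c(X^zu_{t,c})$ to each $v_c$, provided that the results are non-negative.

A computation is *on $B_n$* if its sites lie in $B_n$ and its configurations live on $B_{n+\rho}$. Its *firing polynomial* $\mu_t$ is the sum of $X^z$ over the firings of $t$.

### 2.2 Termination complexity

A *profile* consists of an integer $\kappa\ge1$ and integers $e_c\ge0$, with $e_c\ge1$ for scalars. A configuration is *$n$-bounded* if all entries of each $v_c$ are at most $\kappa n^{e_c}$. The *standard* profile has $\kappa=e_c=1$. A profile is *admissible* if all $e_c\ge1$ or
$$\kappa\ \ge\ \kappa_{\mathcal A}:=1+\max_c\sum_t\|u_{t,c}\|.$$
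Put $\iota_c=e_c+D$ for arrays and $\iota_c=e_c$ for scalars. Then $\iota_c\ge1$, and the initial masses are $O(n^{\iota_c})$.

Let $\mathcal L(n)$ be the supremum of the lengths of computations on $B_n$ that start in an $n$-bounded configuration. Define $\mathcal L_t(n)$ in the same way, counting only firings of $t$.

**Theorem 1.** *Let $\mathcal A$ be an array VASS with an admissible profile.*

1. *Exactly one of (A), (B), (C) holds. The type is decidable and is the same for all admissible profiles.*
2. *In type (B), $\mathcal L_t(n)\in\Theta(n^{k_t})$ for computable integers $k_t\ge0$, and $k=\max_tk_t$.*
3. *For fixed $D$, type (B) is recognized in polynomial time. If $\mathcal A$ is also strongly connected, the degrees are computable in time polynomial in the size of $\mathcal A$, $\max_ce_c$, and $k$.*

The five lemmas in the rest of this section are proved in the appendix.

### 2.3 Fractional computations

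In a *fractional computation*, configurations have non-negative real coefficients, and a step fires $t$ with a distribution $p$ of sites, adding $\pi_c(pu_{t,c})$. The transitions still form an ordinary path in the control graph.

Multiplying all arrays and all step distributions by one distribution gives another fractional computation with the same masses. Any computation can also be *padded*, that is, extended at either end by a path of length $O(1)$ fired at the origin. This costs $O(1)$ extra initial mass, chosen so that the final values do not decrease.

**Lemma 2.** *Fix an admissible profile. For every $\Gamma$ there is $\Lambda$ such that the following holds for all large $n$, with $r=\lfloor n/\Lambda\rfloor$. Every finite fractional computation on $B_{\Gamma r}$ with initial masses at most $\Gamma r^{\iota_c}$ has the same transition sequence as some computation on $B_n$ from an $n$-bounded configuration.*

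**Lemma 3.** *For positive integers $s_1,\dots,s_\ell$ with sum $s$, there are distributions $V_1,\dots,V_\ell$ on $B_{4s}$ such that*
$$\|(V_{i+1}g'-V_ig)^+\|\le(2^D\|g'\|-\|g\|)^+$$
*whenever $g\ge0$ lives on $B_{s_i}$ and $g'\ge0$ lives on $B_{s_{i+1}}$.*

**Lemma 4.** *For $1\le i\le\ell$, let $\alpha_i$ be a fractional computation on $B_{n_i}$ from values $v^i$ to values $w^i$. Assume that their control paths can be concatenated. Then the concatenation is the path of a fractional computation on $B_{5\sum_i(n_i+\rho)}$, with final masses at least $\|w^\ell_c\|$ and initial masses at most*
$$\|v^1_c\|+\sum_{i<\ell}\big(2^D\|v^{i+1}_c\|-\|w^i_c\|\big)^+.$$

### 2.4 Linear systems

A *system* is a matrix $E\in\mathbb Z[X]^{I\times J}$. A *solution* is an $x\in R^J$ with $Ex=0$. Negative powers in an equation are removed by multiplying it by a monomial.

Telescoping each $X^z-1$ shows that every $g$ living on $B_n$ can be written as
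$$g=g(1)+\sum_{l=1}^D(X_l-1)y_l,\qquad y_l\text{ living on }B_n,\quad\|y_l\|\le n\|g\|.\tag{1}$$
We therefore allow equations $g(1)=0$ in systems. They abbreviate $g=\sum_l(X_l-1)y_l$ with new *auxiliary* unknowns $y_l$.

For a matrix $\Phi$ over $\mathbb Q[Z]=\mathbb Q[Z_1,\dots,Z_m]$, let
$$W(\Phi)=\{f(0): f\in\mathbb Q[Z]^J,\ \Phi f=0\}.$$
The vectors $x(1)$ for solutions $x$ of $E$ form the real span of $W(E(1+Z))$.

**Lemma 5.** *If $\lambda\in\mathbb Q^J$ is orthogonal to $W(\Phi)$, then there is a linear form $\psi$, depending on finitely many coefficients, with $\lambda\cdot f(0)=\psi(\Phi f)$ for all $f\in\mathbb Q[Z]^J$. A basis of $W(\Phi)$ is computable. This takes polynomial time for fixed $m$ and unary degrees.*

**Lemma 6.** *For every system $E$ there is $k$ with the following property. For each $x\in R^J$ living on $B_n$, some solution $f$ satisfies $|f_j(1)-x_j(1)|=O(n^k\|Ex\|)$ for all $j$. Here $\|Ex\|$ is the sum of the norms of the entries.*

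## 3 Exponential Termination Time

In this section $\mathcal A$ is strongly connected. The *components* of a set $T'\subseteq T$ are the edge sets of the connected components of the graph that it forms.

A *pump* consists of a non-empty $T'\subseteq T$, a set $C'\subseteq C$, and $f\in R^{T'}$ such that:

- (P1) The numbers $f_t(1)$ form a circulation, that is, inflow equals outflow at every state.
- (P2) $\pi_c\big(\sum_{t\in S}f_tu_{t,c}\big)=0$ for every component $S$ of $T'$ and every $c\notin C'$.
- (P3) $f_t(1)>0$ for $t\in T'$, and $\sum_{t\in T'}f_t(1)u_{t,c}(1)>0$ for $c\in C'$.

**Theorem 7.** *Let $\mathcal A$ be strongly connected.*

1. *If $\mathcal A$ has a pump, then $\mathcal L(n)\ge2^{\Omega(n)}$ for every admissible profile.*
2. *Otherwise there is $K$ such that, for large $n$, all computations on $B_n$ with initial masses at most $n$ have length at most $n^K$.*
3. *The existence of a pump is decidable, in polynomial time for fixed $D$.*

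**Intuition.** The $f_t$ may have negative coefficients, so a pump need not describe a computation. After multiplication by a slowly decaying exponential, however, the negative parts become exponentially small.

For example, take one state, two arrays, and two transitions with updates $(2X-1,\,1-2X)$ and $(X-2,\,2-X)$. Then $f=(2-X,\,2X-1)$ is a pump with $C'=\emptyset$. The number of tokens is constant, so an infinite computation would repeat a configuration. This would give $(2X-1)\mu_1=(2-X)\mu_2$ with $\mu_1,\mu_2\ge0$ not both zero, which fails at $X=2$. The system is thus of type (C). An ordinary terminating VASS that conserves tokens is always polynomial [7].

**Proof of Theorem 7 (1).** Since (P3) is an open condition, we may take $f$ rational and scale it so that all $f_t(1)$ are integers. Let $S_1,\dots,S_\ell$ be the components of $T'$, and put $g_{i,c}=\sum_{t\in S_i}f_tu_{t,c}$. By (P1), there is a cycle $\omega_i$ that uses each $t\in S_i$ exactly $f_t(1)$ times.

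For $0<\delta<1$, let $G$ be the distribution on $B_r$ proportional to $\delta^{|z|_\infty}$. Write $g\gtrsim g'$ if $\|(g'-g)^+\|=O(\delta^{r/2})$.

For fixed $g$ and $\varepsilon>0$, we have $gG\gtrsim(g(1)-\varepsilon)G$ once $\delta$ is close enough to $1$. Indeed, the ratio of the values of $\delta^{|z|_\infty}$ at sites of bounded distance tends to $1$ uniformly as $\delta\to1$. This gives the inequality pointwise before truncation to $B_r$, and the truncated tail has norm $O(\delta^{r/2})$.

By (P3), we can thus fix $\delta$ and $\beta,\gamma>0$ such that, for $t\in T'$ and $c\in C'$,
$$f_tG\gtrsim0,\qquad g_{i,c}G\gtrsim-\beta G,\qquad\sum_ig_{i,c}G\gtrsim\gamma G.$$
Let $p_t$ be $(f_tG)^+$, normalized to a distribution. Then $\|f_t(1)p_t-f_tG\|=O(\delta^{r/2})$. If each $t$ is fired with $p_t$, one traversal of $\omega_i$ has effect $\pi_c(g_{i,c}G)$, up to an error of norm $O(\delta^{r/2})$.

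We proceed in rounds. Round $j$ traverses each $\omega_i$ in turn $M_j$ times, and shortest paths fired at the origin connect the cycles. Put
$$\eta=\frac{\gamma}{\ell\beta},\qquad M_j=1+\lfloor\eta\Sigma_{j-1}\rfloor,\qquad\Sigma_j=M_1+\dots+M_j.$$
Then $(1+\eta)^{j-1}\le\Sigma_j\le(2+\eta)^j$. We run $\lfloor\sigma r\rfloor$ rounds, where $\sigma>0$ satisfies $(2+\eta)^\sigma\delta^{1/2}\le1$. The absolute values of all errors, including those hidden in $\gtrsim$, then have total norm $O(1)$.

Apart from these errors, completed traversals have no effect on $c\notin C'$, by (P2). At any moment of round $j$, their effect on $c\in C'$ is at least
$$(\gamma\Sigma_{j-1}-\ell\beta M_j)\,\pi_cG\ \ge\ -\ell\beta\,\pi_cG.$$
An unfinished traversal contributes at least $-\pi_c\sum_tf_t(1)p_t|u_{t,c}|$. The connecting paths have $O(r)$ steps in total.

Hence the whole sequence can be executed on $B_{O(r)}$ from masses $O(r)$, and its length is $2^{\Omega(r)}$. Lemma 2 applies because $\iota_c\ge1$. ∎

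**Proof of Theorem 7 (2).** For each of the finitely many pairs $(T',C')$, conditions (P1) and (P2) form a system. Choose $k$ in Lemma 6 to work for all of them. Put $H=k+3$ and $\ell=|T|+|C|$.

Suppose that a computation on $B_n$ with initial masses at most $n$ is longer than $|T|\,n^{H^{\ell+1}}$. Assign to each transition its number of firings, and to each counter its maximal mass. One of the $\ell+1$ intervals $(n^{H^i},n^{H^{i+1}}]$, $0\le i\le\ell$, contains none of these $\ell$ numbers. Call it $(N,N^H]$. Let $T'$ and $C'$ consist of the transitions and counters whose numbers exceed $N^H$. Then $T'\ne\emptyset$.

Consider the whole computation and, for each $c\in C'$, a prefix ending where the mass of $c$ is maximal. For $t\in T'$, let $x_t$ be the sum of the firing polynomials of $t$ over these prefixes.

Each prefix has $O(N)$ steps outside $T'$, and its total effect on any mass is at least $-n$. So for $f=x$ all expressions in (P3) are at least $N^H-O(N)$, and (P1) holds up to $O(N)$.

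The steps outside $T'$ cut each prefix into $O(N)$ segments, each within a single component. A segment changes $c\notin C'$ by a polynomial of norm at most $2N$. So (P2) holds up to norm $O(N^2)$.

By (1) and Lemma 6, some exact solution $f$ of (P1) and (P2) has $|f_t(1)-x_t(1)|=O(N^{k+2})$. For large $n$ it also satisfies (P3), so $\mathcal A$ has a pump. ∎

**Proof of Theorem 7 (3).** Start with $T'=T$ and $C'=C$. Consider the solutions of (P1) and (P2) that satisfy (P3) with non-strict inequalities. By Lemma 5 and linear programming, determine which of these inequalities can be strict. Delete the transitions and counters of the other inequalities, and repeat.

If nothing is deleted and $T'\ne\emptyset$, a sum of solutions is a pump. Conversely, suppose that the sets of some pump are contained in the current sets. Extended by zero, this pump is one of the solutions considered, because each of its components lies within a current component. So none of its transitions or counters is ever deleted. ∎

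## 4 Polynomial Termination Time

We still assume that $\mathcal A$ is strongly connected, and fix a state $q_0$. Consider a computation from $q_0$ to $q_0$, with initial values $v_c$ and final values $w_c$. Let $m_{t,c}\in R$ be the sum, over all firings of $t$, of the value of $c$ just after the firing.

At each state $q$, count the departures and arrivals, and sum the values of $c$ at these moments. This gives
$$\sum_{t^-=q}\mu_t(1)=\sum_{t^+=q}\mu_t(1),\tag{2}$$
$$\pi_c\Big(\sum_{t^-=q}(m_{t,c}-\mu_tu_{t,c})-\sum_{t^+=q}m_{t,c}\Big)=[q=q_0]\;\pi_c(v_c-w_c).\tag{3}$$

We look for the orders of magnitude that solutions of such a system can have. Let $E$ be any system, let $P\subseteq J$, and let $d_j\ge1$ for $j\in J$ be integers with maximum $d^*$. Define a matrix over $\mathbb Q[h,Y_1,\dots,Y_D]$ by
$$E^d_{ij}=h^{d^*-d_j}E_{ij}(1+hY).$$
Call $d$ *feasible* if $W(E^d)$ contains a vector that is positive on $P$. By Gordan's theorem, $d$ is infeasible exactly when it has a *refutation*: a non-zero rational $\lambda\ge0$ that is supported on $P$ and orthogonal to $W(E^d)$.

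**Algorithm.** The input is $\mathcal A$, integers $\iota_c\ge1$, and a cap $K\ge\max_c\iota_c$. Let $E$ be the system (2)–(3), and let $P$ consist of the unknowns $\mu_t$ and $w_c$. Vectors $a=(a_t)$ and $b=(b_c)$ determine $d$ as follows.

| unknown | $\mu_t$ | $w_c$ | $v_c$ | $m_{t,c}$ | auxiliary |
|---|---|---|---|---|---|
| exponent | $a_t$ | $b_c$ | $\iota_c$ | $a_t+b_c$ | $2K+1$ |

1. Set all $a_t$ and $b_c$ to $K$.
2. While $d$ has a refutation $\lambda$, decrease by one every $a_t$ and $b_c$ whose unknown lies in the support of $\lambda$.
3. Return $(a,b)$.

**Theorem 8.** *The algorithm stops with $1\le a_t\le K$ and $\iota_c\le b_c\le K$. Moreover:*

1. *Computations on $B_n$ with initial masses $O(n^{\iota_c})$ and length $O(n^K)$ fire $t$ only $O(n^{a_t})$ times, and have masses $O(n^{b_c})$ throughout.*
2. *For every $r\ge1$ there is a fractional computation on $B_{O(r)}$ from $q_0$ to $q_0$ with initial masses $O(r^{\iota_c})$, final masses at least $r^{b_c}$, and at least $r^{a_t}$ firings of each $t$.*

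The two parts follow from the two sides of the next lemma.

**Lemma 9.** *Let $E$ be any system, with $P$ and $d$ as above.*

(a) *If $\lambda$ refutes $d$, then every solution $x$ living on $B_{2n}$ satisfies*
$$\Big|\sum_j\lambda_jn^{-d_j}x_j(1)\Big|\le O(1/n)\sum_jn^{-d_j}\|x_j\|.$$

(b) *If $d$ is feasible, then for every $r\ge1$ there is a solution $x$ living on $B_{O(r)}$ such that $\|x_j\|=O(r^{d_j})$ for all $j$, and*
$$x_j(1)\ge r^{d_j},\qquad\|x_j^-\|=O(1)\qquad(j\in P).$$

*Proof.* (a) Lemma 5 gives a finite sum $\psi(g)=\sum\psi_{il\beta}[h^lY^\beta]g_i$ with $\psi(E^df)=\lambda\cdot f(0)$. Here brackets extract coefficients. Define
$$\Psi(g)=\sum\psi_{il\beta}\,h^{-l}\,[Y^\beta]g_i\ \in\mathbb Q[h,h^{-1}].$$
This map is $\mathbb Q[h]$-linear, and the constant term of $\Psi(g)$ is $\psi(g)$. For $l\ge0$, the coefficient of $h^{-l}$ in $\Psi(E^df)$ is therefore $\lambda\cdot(h^lf)(0)$. For the unit vectors $\mathbf e_j$ we obtain
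$$\Psi(E^d\,Y^\beta\mathbf e_j)=\lambda_j[\beta=0]+h\,p_{j\beta}(h),$$
where the $p_{j\beta}$ are polynomials, and all but finitely many are zero.

Now put $h=1/n$. By linearity, every vector $F$ of real power series in $Y$ with $E^d(1/n,Y)F=0$ satisfies
$$\lambda\cdot F(0)=-\frac1n\sum_{j,\beta}p_{j\beta}(1/n)\,[Y^\beta]F_j.$$
This applies to $F_j=n^{-d_j}x_j(1+Y/n)$. For $z\in B_{2n}$ and fixed $\beta$, the coefficient of $Y^\beta$ in $(1+Y/n)^z$ is $O(1)$. So $[Y^\beta]F_j=O(n^{-d_j}\|x_j\|)$, which proves (a).

(b) Choose $f$ with $E^df=0$ and $f_j(0)\ge2$ on $P$. Let $N\ge1$ bound its degree. For integers $s,\Lambda\ge1$, put $\varphi_s=(U_{\Lambda s})^N$ and
$$x^s_j=s^{d_j}\,f_j\big(1/s,\;s(X-1)\big)\,\varphi_s.$$
Substituting $h=1/s$ and $Y=s(X-1)$ in $E^df=0$ shows that $x^s$ is a solution. It lives on $B_{N(\Lambda s+1)}$. Since $\|s(X_l-1)U_{\Lambda s}\|\le1/\Lambda$, we have
$$\|s^{-d_j}x^s_j-f_j(0)\varphi_s\|=O(1/s+1/\Lambda).$$
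Fix $\Lambda$ and $s_0$ so that this is at most $\varepsilon=2^{-D-d^*}$ for $s\ge s_0$. Then $\|x_j^s\|=O(s^{d_j})$. For $j\in P$ we also get
$$2^D\|(x^{2s}_j)^-\|\ \le\ 2^D\varepsilon(2s)^{d_j}\ \le\ s^{d_j}\ \le\ x^s_j(1)\ \le\ \|(x^s_j)^+\|.\tag{4}$$

We now cancel the negative part at each scale by the positive part at the next smaller scale. Let $s_i=2^{i-1}s_0$ for $1\le i\le\ell$, where $\ell\ge1$ is least with $s_\ell\ge r$. Apply Lemma 3 to the radii $N(\Lambda s_i+1)$, and put $x=\sum_iV_ix^{s_i}$.

This is a solution. Geometric sums give the bounds on its support and norms, and (4) gives $x_j(1)\ge r^{d_j}$ on $P$. By (4) and Lemma 3,
$$V_{i+1}(x_j^{s_{i+1}})^-\le V_i(x_j^{s_i})^+\qquad(j\in P).$$
Hence $x_j\ge-V_1(x_j^{s_1})^-$, and the right side has bounded norm. ∎

**Proof of Theorem 8 (1).** We show that statement (1), for every choice of the constants in its hypothesis, is an invariant of the loop. It holds initially.

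The invariant implies $b_c\ge\iota_c$, by the empty computation. It also implies $a_t\ge1$, since a cycle through all transitions can be fired $n$ times at the origin from masses $O(n)$. So the loop stops within $K(|T|+|C|)$ iterations.

Assume the invariant, and let $\lambda$ be a refutation. Take a computation as in (1), and pad it so that it starts and ends in $q_0$. It gives a solution $x$ of (2)–(3) that lives on $B_{2n}$ for large $n$. By the invariant, $\|m_{t,c}\|=O(n^{a_t+b_c})$. Together with the decomposition (1) of Section 2.4, this gives $\|x_j\|=O(n^{d_j})$ for every unknown.

Since $x_j\ge0$ on $P$, Lemma 9(a) yields $\|x_j\|=O(n^{d_j-1})$ whenever $\lambda_j>0$. These are the new bounds on firings and final masses. Applying them to all prefixes bounds the intermediate masses. ∎

**Proof of Theorem 8 (2).** For $s\ge1$, let $(\mu,v,w,m)$ be the solution given by Lemma 9(b) at scale $s$. Let $\tau_t\ge1$ count the occurrences of $t$ in a fixed cycle through all transitions. Put
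$$g=\sum_t\mu_t^-,\qquad\nu_t=(\mu_t+\tau_tg)(1),\qquad p_t=(\mu_t+\tau_tg)/\nu_t.$$
Then $\|g\|=O(1)$ and $\nu_t\ge s^{a_t}$. The $p_t$ are distributions, and $\nu$ is a circulation by (2).

*Constructing a balanced path.* Start in $q_0$, and let $N_t$ be the number of uses of $t$ so far. Always take an outgoing transition that minimizes $N_t/\nu_t$. With $\theta_q=\min_{t^-=q}N_t/\nu_t$, we have at all times
$$N_t=\theta_{t^-}\nu_t+\varepsilon_t,\qquad0\le\varepsilon_t\le1.$$
We claim that
$$|\theta_{t^-}-\theta_{t^+}|\le(|T|+1)/\nu_t.\tag{5}$$
Suppose that $\theta\ge\sigma$ on a set $Q'$ of states and $\theta\le\sigma$ outside it. The numbers of times that the path leaves and enters $Q'$ differ by at most one, and $\nu$ is balanced across this cut. Hence
$$\sum_{t\text{ leaves }Q'}(\theta_{t^-}-\sigma)\nu_t+\sum_{t\text{ enters }Q'}(\sigma-\theta_{t^-})\nu_t\ \le\ |T|+1.$$
All terms are non-negative. Given $t$ with $\theta_{t^-}\ne\theta_{t^+}$, take $\sigma=\theta_{t^+}$. Then $t$ crosses one of the cuts $\{\theta>\sigma\}$ and $\{\theta\ge\sigma\}$, which proves (5).

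By (5), all $\theta_q$ stay within $O(1)$ of each other, so they all tend to infinity. The value $\theta_{q_0}$ changes only on departures from $q_0$, by at most one each time. We stop at the first visit to $q_0$ with $\theta_{q_0}\ge M$, where $M$ is a constant chosen below. For large $M$, all $\theta_q$ stay below $2M$ and end above $1$. In particular, $t$ is used at least $s^{a_t}$ times.

*Executing the path.* Fire each $t$ with $p_t$. Multiply (3) by $\theta_q$ and sum over $q$. This shows that the current effect $\pi_c\sum_tN_tp_tu_{t,c}$ equals
$$\pi_c\Big(\theta_{q_0}(w_c-v_c)+\sum_t(\theta_{t^-}-\theta_{t^+})m_{t,c}+\sum_t(\theta_{t^-}\tau_tg+\varepsilon_tp_t)u_{t,c}\Big).$$
By (5), it is at least $\pi_c(\theta_{q_0}w_c^+-H_c)$, where
$$H_c=(|T|+1)\sum_t\frac{|m_{t,c}|}{\nu_t}+2M\big(w_c^-+|v_c|\big)+\sum_t(2M\tau_tg+p_t)|u_{t,c}|.$$
The polynomial $H_c$ does not depend on time. Starting from the values $\pi_cH_c$, we therefore obtain a fractional computation $\alpha_s$ on $B_{O(s)}$. Since $\|m_{t,c}\|/\nu_t=O(s^{b_c})$, its masses satisfy
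$$\text{initial}\le\Gamma\,(s^{b_c}+Ms^{\iota_c}),\qquad\text{final}\ge Ms^{b_c},$$
where $\Gamma$ depends on neither $s$ nor $M$.

*Reducing the initial masses.* Fix $M\ge2^{D+K}\Gamma$. Join $\alpha_1,\alpha_2,\alpha_4,\dots$ by Lemma 4, ending with the first scale that is at least $r$. The passage from $s$ to $2s$ requires additional initial mass at most
$$\Big(2^D\Gamma\big((2s)^{b_c}+M(2s)^{\iota_c}\big)-Ms^{b_c}\Big)^+\le2^D\Gamma M(2s)^{\iota_c}.$$
Since $\iota_c\ge1$, these amounts sum to $O(r^{\iota_c})$. The radii sum to $O(r)$. ∎

**Non-strongly connected array VASS.** Now let $\mathcal A$ be arbitrary. If some strongly connected component (SCC) has a pump, then $\mathcal L(n)\ge2^{\Omega(n)}$.

Assume that no SCC has one. A computation passes through at most $|Q|$ SCCs, and masses grow by $O(1)$ per step. Apply Theorem 7(2) to the pieces in turn, with $n$ replaced by a suitable power of $n$. This shows that $\mathcal L$ is polynomially bounded.

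Fix $K\ge\max_c\iota_c$. For each path $\mathcal A_1,\dots,\mathcal A_\ell$ in the graph of SCCs, run the algorithm on $\mathcal A_1$ with input $\iota$. Use each output $b$ as the input $\iota$ of the next SCC. For an SCC without transitions, take $b=\iota$ and use the empty computation. Let $k_t$ be the largest $a_t$ obtained over all paths, with $k_t=0$ for transitions between SCCs.

By Theorem 8(1), computations of length at most $n^K$ fire $t$ only $O(n^{k_t})$ times.

For the lower bound, take the computation of Theorem 8(2) in $\mathcal A_i$ at scale $\Lambda^{\ell-i}r$, padded so that it leads to the next one. For a large constant $\Lambda$, its final masses exceed $2^D$ times the initial masses of the next computation. Lemmas 4 and 2 give $\mathcal L_t(n)\in\Omega(n^{k_t})$.

Let $k=\max_tk_t$. If $k<K$, then for large $n$ no computation reaches length $n^K$, so the upper bounds hold for all computations. If $k=K$, then $\mathcal L(n)\in\Omega(n^K)$, and we repeat with $K+1$. This stops because $\mathcal L$ is polynomially bounded.

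For fixed $D$, each feasibility test takes time polynomial in the size of $\mathcal A$ and $K$, by Lemma 5. A strongly connected $\mathcal A$ has only one path of SCCs. This proves Theorem 1, except for the separation of (A) from (C).

## 5 Non-termination and Variants of the Model

**End of the proof of Theorem 1.** Suppose that $\mathcal L(n)=\infty$ for some $n$. By the lemmas of König and Dickson, some non-empty cycle of the control has a non-negative effect for a suitable choice of sites. Conversely, such a cycle can be repeated indefinitely from a fixed configuration, and Lemma 2 then gives (A). It remains to decide whether such a cycle exists.

Dong [8, Theorem 3.1] proves the following. Given a finitely presented $\mathbb Z[X^{\pm1}]$-module $\mathcal Y$ and a finite subset of $\mathcal Y\rtimes\mathbb Z^D$ whose projection generates $\mathbb Z^D$, it is decidable whether the semigroup that it generates is a group.

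Take
$$\mathcal Y=\mathbb Z[X^{\pm1}]^{\text{arrays}}\oplus\mathbb Z^{\text{scalars}}\oplus\mathbb Z^Q,$$
with $X$ acting trivially on the last two summands. Put $y_t=(u_t,\mathbf e_{t^+}-\mathbf e_{t^-})$ and $y_c=-\mathbf e_c$.

By Euler's theorem, the required cycle exists exactly when, for some non-empty connected $T'\subseteq T$ and some $C'\subseteq C$, there is a relation $\sum_{j\in T'\cup C'}f_jy_j=0$ with all $f_j\in\mathbb N[X^{\pm1}]$ non-zero. This holds exactly when the semigroup generated by these $(y_j,0)$ and by $(0,\pm\mathbf e_l)$, $1\le l\le D$, is a group. We test all pairs $(T',C')$. ∎

**Small inputs.** Admissibility cannot be dropped from Theorem 1.

**Proposition 10.** *For $D=1$, no scalars, and initial entries at most $1$, it is undecidable whether $\mathcal L$ is polynomially bounded.*

*Proof.* Take a deterministic Turing machine whose head moves in every step. We may assume that, unless it halts on the blank tape, it visits more than $m$ cells within $O(m^2)$ steps. To achieve this, let it sweep and extend the used tape after every original step.

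Use an array *fresh*, an array for each machine state, and two copies of an array for each tape symbol. All arrays except *fresh* are changed only in multiples of two, so their initial tokens never enable a transition.

A single transition from $p$ to $q$ creates two head tokens. Loops on $q$ simulate the instructions. Each loop moves the head tokens and consumes either a fresh token, read as a blank, or two symbol tokens. It writes two tokens of the new symbol, in the other copy if it has read a symbol. Head tokens in the halting state may move freely.

If the machine halts, then $\mathcal L(n)=\infty$ for large $n$. Otherwise every computation follows its run within $B_{n+1}$, and $\mathcal L(n)\in O(n^2)$. ∎

**Non-local rules.** A *line system* is like an array VASS with $D=1$, except that a rule has several updates $u^1,\dots,u^\ell$ and a satisfiable guard. The guard is a Boolean combination of conditions $z_i-z_j\le k$ and $z_i-z_j\equiv k\pmod m$. The rule may be fired at any $z_1,\dots,z_\ell\in B_n$ that satisfy the guard, and it adds $\pi_c\sum_iX^{z_i}u^i_c$. This includes vector addition systems with ordered data (see [10]) run on $2n+1$ data values.

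**Theorem 11.** *With the standard profile, every line system is of type (A), (B), or (C). The type and the degree are computable.*

*Proof.* After splitting rules and renaming variables, we may assume that each guard has the form $z_{i+1}-z_i\in g_i+b_i\mathbb N$ for $i<\ell$, with $g_i,b_i\ge0$.

Build an array VASS $\mathcal A'$ by replacing each rule with a *block* of transitions $t_1,\dots,t_\ell$ through new states. Transition $t_i$ applies $u^i$. For $i<\ell$, it also puts a token at offset $g_i$ in a new *messenger* array, from which $t_{i+1}$ takes a token at its own site. If $b_i>0$, a loop between $t_i$ and $t_{i+1}$ moves a token of this array by $b_i$.

Use the profile with $\kappa=\kappa_{\mathcal A'}$, $e_c=0$ for messengers, and $e_c=1$ otherwise. Let $N(n)$ be the supremum of the number of completed blocks. The factor $\kappa$ leaves enough tokens to apply the parts of a rule one at a time. So the complexity $\mathcal L$ of the line system satisfies $\mathcal L(n)\le N(n)$.

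Conversely, take a computation of $\mathcal A'$ and discard the incomplete blocks at its ends. There are $O(n)$ messenger tokens at all times. Give them identities, and link the firing that creates a token to the firing that consumes it. A full chain of links through $t_1,\dots,t_\ell$ describes a legal firing of the rule.

Replace the $j$-th block of each rule by its $j$-th full chain, in order of completion. If these run out, use a fixed legal firing. At any block boundary, a chain that has begun but is not full either started with an initial token or ends in a token that is currently present. There are $O(n)$ such chains. Hence the old and the new cumulative effects differ by $O(n)$ partial updates.

The new sequence is thus executable from entries $O(n)$, and $N(n)\le\mathcal L(\Gamma n)$ for a constant $\Gamma$ and large $n$.

Finally, each messenger token moves $O(n)$ times, so computations of $\mathcal A'$ have length $O(n(N(n)+n))$. The two systems therefore have the same type. In type (B), the degree is the largest $k_t$ over the last transitions of the blocks. ∎

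## 6 Conclusions

For translation-invariant rules on lines and grids, with sufficiently many initial tokens per cell, polynomial termination time is decidable and its exact degree is computable. Our proofs use the freedom to fire every transition at every site. They do not cover special rules at the boundary, or a pointer that determines the next site. The finer growth rates within type (C) also remain open.

## Technical Appendix

### A Proof of Lemma 2

Multiply the computation by $U_{\lceil n/2\rceil}$, whose coefficients are at most $n^{-D}$. For large $\Lambda$ the result is on $B_n$. Since $\iota_c\ge1$, a large $\Lambda$ also makes every initial entry of $c$ at most $n^{e_c}/2$.

Fix $t$, and let $p_1,p_2,\dots$ be the distributions with which it is fired. We claim that there are sites $z_1,z_2,\dots\in B_n$ such that, for every $k$, all coefficients of $\sum_{i\le k}(X^{z_i}-p_i)$ lie in $(-1,1)$.

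To see this, form a network in which node $i$ supplies one unit and has an arc to each node $(z,i)$. Bound the flow from $(z,k)$ to $(z,k+1)$ by the floor and the ceiling of the coefficient of $X^z$ in $\sum_{i\le k}p_i$. The last layer drains into a sink. The $p_i$ define a feasible flow, so there is an integral one, and it selects the sites.

Doing this for every $t$ changes each array entry by at most $\kappa_{\mathcal A}-1$ at any time, and leaves the scalars unchanged. Start with $\kappa n^{e_c}$ in every entry of $c$. By admissibility, the surplus $(\kappa-\frac12)n^{e_c}$ is at least $\kappa_{\mathcal A}-1$ for large $n$. ∎

### B Proofs of Lemmas 3 and 4

For Lemma 3, put $r_\ell=2s$ and $r_i=r_{i+1}+s_i+s_{i+1}$. Then $2s\le r_i\le4s$. Let $V_i=U_{r_i}$.

The polynomial $V_{i+1}g'$ lives on $B_{r_i-s_i}$, and its coefficients are at most $\|g'\|/|B_{r_{i+1}}|\le2^D\|g'\|/|B_{r_i}|$. On this box, all coefficients of $V_ig$ equal $\|g\|/|B_{r_i}|$. Summing over the box proves the claim.

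For Lemma 4, take $s_i=n_i+\rho$ and multiply $\alpha_i$ by $V_i$. Start each array $c$ with
$$V_1v_c^1+\sum_{i<\ell}\big(V_{i+1}v_c^{i+1}-V_iw_c^i\big)^+.$$
Use the same expression without the $V_i$ for scalars. By induction, the $i$-th piece starts with at least the values that it needs. Lemma 3 bounds the initial masses. ∎

### C Proofs of Lemmas 5 and 6

For Lemma 5, let $S=\mathbb Q[Z]$ and $\mathfrak m=(Z_1,\dots,Z_m)$. By the Artin–Rees lemma, there is $k\ge1$ with
$$\mathfrak m^kS^I\cap\Phi S^J\subseteq\mathfrak m\,\Phi S^J.$$
Suppose that $\Phi f\in\mathfrak m^kS^I$. Then $\Phi f=\Phi g$ for some $g\in\mathfrak mS^J$. Hence $f(0)=(f-g)(0)\in W(\Phi)$, and $\lambda\cdot f(0)=0$. So $\lambda\cdot f(0)$ is a linear function of $\Phi f$ modulo $\mathfrak m^k$. Any linear extension of this function to $(S/\mathfrak m^k)^I$ serves as $\psi$.

By Hermann's bound [4, Section 3], the kernel of $\Phi$ is generated by vectors of degree at most $(2|I|\Delta)^{2^m}$, where $\Delta\ge1$ bounds the degrees in $\Phi$. The values at $0$ of the kernel vectors up to this degree therefore span $W(\Phi)$. They are found by solving a rational linear system, which has polynomial size for fixed $m$.

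For Lemma 6, take $\Phi=E(1+Z)$. The identity of Lemma 5 involves finitely many coefficients, so it also holds for real power series, and in particular for $x(1+Z)$. The Taylor coefficients of $Ex$ at $1$ of order below $k$ are $O(n^k\|Ex\|)$. Thus $\lambda\cdot x(1)=O(n^k\|Ex\|)$ for each $\lambda$ in a basis of $W(\Phi)^\perp$. The orthogonal projection of $x(1)$ onto the real span of $W(\Phi)$ is then the value $f(1)$ of the required solution. ∎
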